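# Pareto fronts for strongly monotone vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study weak vector variational inequalities with $m$ criteria on a closed convex subset of a Hilbert space. Each criterion is the sum of a locally Lipschitz, strongly monotone mapping and the subdifferential of a continuous convex function. No potential, rank condition or constraint qualification is assumed. We attach to the problem a space which reduces to the weak Pareto front when a potential exists. We prove that this space is homeomorphic to $\mathbb R^{m-1}$, with a two-sided Lipschitz estimate in terms of the data. It follows that the solution set has a Lipschitz embedding in $\mathbb R^{m-1}$ and is a finite union of topological manifolds. It is also the efficient set of a Lipschitz vector optimization problem with $m$ objectives and no other local weak solutions. A local version is obtained for nonvanishing, locally Lipschitz, strongly pseudomonotone mappings.

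**Keywords** Vector variational inequalities · Vector optimization problems · Pareto front · Bi-Lipschitz parametrization · Pseudomonotone mappings

**Mathematics Subject Classification (2020)** 49J40 · 90C29 · 47H05 · 49J52

## 1 Introduction

Vector variational inequalities originate in the work of Giannessi [8]. Yang and Yang [19] related vector variational-like inequalities to differentiable pseudoinvex optimization problems. Rezaie and Zafarani [16] treated locally Lipschitz objectives, with ordering cones that may depend on the point. In these papers one starts from an objective $f$ and passes to an inequality for its derivative or its Clarke subdifferential. However, the monotonicity notions of [16] make sense for operators that are not subdifferentials. Moreover, a kernel or a moving cone generally turns even a gradient into such an operator (see Remark 4.1). This suggests the reverse question. When there is no objective, does the inequality still have a Pareto front, and does it still describe an optimization problem with the same number of criteria?

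When an objective is given, the geometry is well understood. Smale [17] began the study of Pareto sets as stratified spaces, and Lovison and Pecci [13] developed it. Hamada, Hayano, Ichiki, Kabata and Teramoto [9] proved that the Pareto set of a smooth, unconstrained, strongly convex problem is a simplex under a rank condition. Mizota, Hamada and Ichiki [15] showed that, without smoothness and rank conditions, it is a continuous image of a simplex. For any strongly convex problem, the objective itself maps the Pareto set injectively into the boundary of a convex subset of $\mathbb R^m$.

For inequalities this last tool is missing. Lee, Kim, Lee and Yen [12] proved that, for strongly monotone Lipschitz mappings, the solution of the weighted problem is a Lipschitz function of the weights. Hence the weak solution set is compact and path connected. Yen and Yao [20] and Hieu [10] studied connectedness in monotone problems, and Huong, Yao and Yen [11] obtained a semi-algebraic structure for polynomial data. To our knowledge, no embedding in $\mathbb R^{m-1}$ and no manifold structure has been established under the hypotheses of [12].

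There is a topological reason for the difficulty. Many weights may give the same solution, and the solution set is the quotient of the simplex of weights by a decomposition into convex sets. Such quotients can be wild. Following a proposal of Bing [3], Armentrout [2] constructed an upper semicontinuous decomposition of $\mathbb R^3$ into points and straight segments whose quotient is not homeomorphic to $\mathbb R^3$.

We show that nothing of this kind occurs, for any number of criteria, when each criterion is a locally Lipschitz strongly monotone mapping plus the subdifferential of a continuous convex function. The main result, Theorem 4.1, gives a bi-Lipschitz parametrization of the front of such a problem by $\mathbb R^{m-1}$, where distances on the front are measured by the data. The proof regularizes the problem in the space of weights and then removes the regularization in small steps, each of which is a bijection. The absence of a potential causes an error at every step. After a suitable averaging, a monotonicity formula shows that these errors are summable. Obtaining a homeomorphism as a limit is in the spirit of Bing's shrinking method [4]. Controlling its distortion by a sum of squares over scales is an idea from the work of Toro [18] and David and Toro [5]. We do not use their theorems.

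Section 2 introduces the problem and its front. Section 3 proves an abstract parametrization theorem. In Sect. 4 we deduce the structure of fronts and solution sets, and in Sect. 5 we construct the associated vector optimization problems.

## 2 Preliminaries

Let $X$ be a real Hilbert space, $K\subseteq X$ a nonempty closed convex set, and $m\ge2$. We write $[m]=\{1,\dots,m\}$ and denote the Euclidean norm by $|\cdot|$. Let $\Delta$ be the standard simplex of $\mathbb R^m$. For nonempty $I\subseteq[m]$, let $\Delta_I$ be the face consisting of the weights supported in $I$.

**Condition (H).** *For each $i\in[m]$, the function $g_i:X\to\mathbb R$ is convex and continuous, and the mapping $F_i:K\to X$ is locally Lipschitz. There is $\alpha>0$ such that*
$$\langle F_i(z)-F_i(y),z-y\rangle\ge\alpha\|z-y\|^2\qquad (y,z\in K,\ i\in[m]).$$

Put $T_i=F_i+\partial g_i$ and $T_I=\prod_{i\in I}T_i$. As in [16, Sect. 5], we consider the Stampacchia weak problem: find $y\in K$ such that
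$$\langle T_I(y),z-y\rangle\not\subseteq-\operatorname{int}\mathbb R^I_+\qquad\text{for all }z\in K. \tag{2.1}$$
Its solution set is denoted by $S_I$, and $S=S_{[m]}$.

**Definition 2.1** For $\nu\in\mathbb R^m_+$ let $I(\nu)=\{i:\nu_i=0\}$. The *front* of the problem is the subspace
$$\mathcal P=\{(y,\nu)\in K\times\mathbb R^m_+:\ I(\nu)\ne\emptyset,\ y\in S_{I(\nu)}\}$$
of $X\times\mathbb R^m$. Define $W:K\times K\to\mathbb R^m$ by
$$W_i(y,z)=\tfrac12\langle F_i(y)+F_i(z),z-y\rangle+g_i(z)-g_i(y).$$
For $\zeta=(y,\nu)$ and $\zeta'=(y',\nu')$ in $\mathcal P$, put $\mathcal W(\zeta,\zeta')=W(y,y')+\nu'-\nu$.

**Remark 2.1** Let $f_1,\dots,f_m$ be continuous and strongly convex on $X$. For small $\alpha$ we may take $F_i(y)=\alpha y$ and $g_i=f_i-\frac\alpha2\|\cdot\|^2$. Then $T_i=\partial f_i$ and $W(y,z)=f(z)-f(y)$. The map $(y,\nu)\mapsto f(y)+\nu$ identifies $\mathcal P$ with the boundary of $f(K)+\mathbb R^m_+$, and $\mathcal W$ becomes the difference of two points of this boundary. In general $W$ is not of the form $f(z)-f(y)$.

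The following scalarization is standard; compare [12].

**Lemma 2.1** *Assume (H). There is a continuous map $x:\Delta\to K$ such that $S_I=x(\Delta_I)$ for every nonempty $I\subseteq[m]$, and*
$$\lambda\cdot W(x(\lambda),z)\ge\tfrac\alpha2\|z-x(\lambda)\|^2\qquad(\lambda\in\Delta,\ z\in K).\tag{2.2}$$

*Proof* Set $b_i(y,z)=\langle F_i(y),z-y\rangle+g_i(z)-g_i(y)$. This function is convex in $z$, and
$$b_i(y,z)+b_i(z,y)\le-\alpha\|z-y\|^2 .$$
A strongly monotone mixed variational inequality with continuous data on $K$ has exactly one solution (see, e.g., [6]). Thus for each $\lambda\in\Delta$ there is a unique $x(\lambda)\in K$ with $\lambda\cdot b(x(\lambda),z)\ge0$ for all $z\in K$. Inequality (2.2) follows from $W_i(y,z)\ge b_i(y,z)+\frac\alpha2\|z-y\|^2$.

The directional derivative of $b_i(y,\cdot)$ at $y$ is the support function of the weakly compact set $T_i(y)$. Hence $y\in S_I$ if and only if $\max_{i\in I}b_i(y,z)\ge0$ for all $z\in K$. By the convex theorem of the alternative [7], this holds if and only if $y=x(\lambda)$ for some $\lambda\in\Delta_I$.

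Finally, fix $\lambda$, let $y=x(\lambda)$, and choose $A$ with $b_i(y,z)\ge-A\|z-y\|$ for all $i$ and $z$. Given $t\in(0,1)$, every $\mu\in\Delta$ near $\lambda$ satisfies $\mu\ge(1-t)\lambda$. For $z=x(\mu)$ we then have
$$-tA\|z-y\|\le\mu\cdot b(y,z)\le-\alpha\|z-y\|^2 .$$
So $\|z-y\|\le tA/\alpha$, and $x$ is continuous. □

## 3 A parametrization theorem

In this section $V$ is a Euclidean space of dimension $d\ge1$, and $B$ is a nonempty compact convex subset of its closed unit ball. Let $Z\subseteq X$ be compact and convex. We are given $x:B\to Z$, $c:Z\times Z\to V$ and $L\ge1$ such that, for all arguments,

- **(A1)** $c(y,z)=-c(z,y)$ and $|c(y,z)|\le L\|y-z\|$;
- **(A2)** $|c(y,z)-c(y',z)-c(y,z')+c(y',z')|\le L\|y-y'\|\,\|z-z'\|$;
- **(A3)** $\|x(\mu)-x(\lambda)\|^2\le\langle\mu-\lambda,\ c(x(\lambda),x(\mu))\rangle$.

Let $N_B(\lambda)$ be the normal cone to $B$ at $\lambda$, and put
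$$\Sigma=\{(x(\lambda),n):\lambda\in B,\ n\in N_B(\lambda)\},\qquad D\big((y,n),(y',n')\big)=c(y,y')+n'-n .$$

**Theorem 3.1** *Under (A1)–(A3) there are a homeomorphism $h:V\to\Sigma$ and a constant $\kappa\ge1$, depending only on $d$ and $L$, such that*
$$\kappa^{-1}|u-u'|\le|D(h(u),h(u'))|\le\kappa|u-u'|\qquad(u,u'\in V).$$

The proof requires some notation and four lemmas. The letter $C$ denotes constants depending only on $d$ and $L$.

Conditions (A1) and (A2) give
$$|c(y,z)+c(z,w)+c(w,y)|\le L\|y-z\|\,\|w-z\|.\tag{3.1}$$
Cutting a quadrilateral along the diagonal from $y'$ to $z$, we obtain
$$|c(y,y')+c(y',z')-c(z,z')-c(y,z)|\le L\big(\|y'-y\|\,\|z-y\|+\|z'-z\|\,\|z'-y'\|\big).\tag{3.2}$$
By (A1) and (3.1), $c$ is continuous. By (A1) and (A3), $x$ is $L$-Lipschitz. In particular $\Sigma$ is closed in $Z\times V$.

Let $M=\{(\lambda,n):\lambda\in B,\ n\in N_B(\lambda)\}$. For $p=(\lambda,n)\in M$ we write $x=x(p)=x(\lambda)$, and primes or indices on $p$ are passed on to $\lambda$, $n$ and $x$. The map $p\mapsto u=\lambda+n$ is a homeomorphism of $M$ onto $V$, and $\lambda$ is the projection of $u$ on $B$. This is Minty's parametrization [14]. Brouwer's theorem in the coordinate $u$ gives the following fact.

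**(S)** *If $G:M\to V$ is continuous and bounded, then $p\mapsto n+G(p)$ maps $M$ onto $V$.*

For $0\le\varepsilon\le1$ put
$$D_\varepsilon(p,p')=c(x,x')+n'-n+\varepsilon(\lambda'-\lambda).$$
By (A3) and the monotonicity of $N_B$,
$$\|x'-x\|^2+\varepsilon|\lambda'-\lambda|^2\le\langle\lambda'-\lambda,D_\varepsilon(p,p')\rangle .$$
Consequently
$$\|x'-x\|^2\le2|D_\varepsilon(p,p')|,\qquad \sqrt\varepsilon\,\|x'-x\|\le|D_\varepsilon(p,p')|.\tag{3.3}$$
Moreover, for $\varepsilon>0$ the equality $D_\varepsilon(p,p')=0$ implies $p=p'$.

Our first lemma provides local coordinates on $M$ at scale $\varepsilon$.

**Lemma 3.1** *Let $0<\varepsilon\le1$ and $p\in M$. For each $v\in V$ with $|v|\le1/(2L)$ there is a unique $p[v]\in M$ such that $D_\varepsilon(p,p[v])=\varepsilon v$. Moreover,*
$$\|x(p[v])-x(p)\|\le\sqrt\varepsilon\,|v|,\qquad\|x(p[v])-x(p[w])\|\le2\sqrt\varepsilon\,|v-w| .$$

*Proof* Existence follows from (S), and the first inequality from (3.3). Let $p'$ and $p''$ be any solutions corresponding to $v$ and $w$. By (3.1) and (3.3),
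$$|D_\varepsilon(p',p'')-\varepsilon(w-v)|\le L\|x-x'\|\,\|x''-x'\|\le L|v|\,|D_\varepsilon(p',p'')| .$$
Hence $|D_\varepsilon(p',p'')|\le2\varepsilon|v-w|$. This gives uniqueness and the second inequality. □

Fix a Lipschitz probability density $\varphi$ on $V$ supported in the unit ball. Let $0<\sigma\le1/(12L)$ be a parameter, to be chosen later. Using the coordinates at scale $\varepsilon$, define
$$\bar x=\bar x_\varepsilon(p)=\int\varphi(v)\,x(p[\sigma v])\,dv\in Z .$$
Define $\omega=\omega_\varepsilon(p)\ge0$ by letting $\omega^2$ be the mean value of $\varepsilon^{-1}\|x(p[\sigma v])-x(p)\|^2$ over the ball $|v|\le5$. By Lemma 3.1,
$$\omega\le5\sigma,\qquad\|\bar x-x\|\le\sqrt\varepsilon\,\min\{\sigma,C\omega\}.\tag{3.4}$$
The constants $C$ below do not depend on $\sigma$.

**Lemma 3.2** *Let $p,p'\in M$ and $0<\varepsilon\le1$.*

(1) *If $|D_\varepsilon(p,p')|\le\sigma\varepsilon$, then $\sqrt\varepsilon\,\|\bar x'-\bar x\|\le C\sigma^{-1}\omega_\varepsilon(p)\,|D_\varepsilon(p,p')|$.*

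(2) *In all cases, $\sqrt\varepsilon\,\|\bar x'-\bar x\|\le C|D_\varepsilon(p,p')|$. In particular $\bar x_\varepsilon$ is continuous.*

*Proof* (1) Put $t=|D_\varepsilon(p,p')|/(\sigma\varepsilon)\le1$. For $|v|\le3$ let
$$y_v=x(p'[\sigma v]),\qquad\Theta(v)=\frac{D_\varepsilon(p,p'[\sigma v])}{\sigma\varepsilon}.$$
Then $|\Theta(0)|=t$ and
$$\sigma\varepsilon\,(\Theta(v)-v)=c(x,y_v)-c(x',y_v)+n'-n+\varepsilon(\lambda'-\lambda).$$
By (A2), (3.3) and Lemma 3.1, the map $\Theta-\mathrm{id}$ has Lipschitz constant at most $2L\sigma t\le t/6$. Hence $|\Theta(v)-v|\le3t/2$.

It follows that $\Theta$ is a bi-Lipschitz map of the ball of radius $3$ into the ball of radius $5$. By the contraction principle its image contains the unit ball. Its Jacobian $J$ satisfies $|J-1|\le Ct$ and $J\ge(5/6)^d$ almost everywhere. By the uniqueness in Lemma 3.1, $p'[\sigma v]=p[\sigma\Theta(v)]$.

Put $G(w)=x(p[\sigma w])-x(p)$. Changing variables in the integral that defines $\bar x$, we get
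$$\bar x'-\bar x=\int_{|v|\le3}\big(\varphi(v)-\varphi(\Theta(v))J(v)\big)\,G(\Theta(v))\,dv .$$
The scalar factor is bounded by $Ct$. Therefore
$$\|\bar x'-\bar x\|\le Ct\int_{|w|\le5}\|G(w)\|\,dw\le Ct\sqrt\varepsilon\,\omega .$$

(2) If $|D_\varepsilon(p,p')|\le\sigma\varepsilon$, use (1) and $\omega\le5\sigma$. Otherwise use $\|\bar x'-\bar x\|\le\|x'-x\|+2\sigma\sqrt\varepsilon$ and (3.3). □

Next define
$$Y_\varepsilon(p)=c(\bar x,x)+n+\varepsilon\lambda,\qquad E_\varepsilon(p,p')=c(\bar x,\bar x')+Y_\varepsilon(p')-Y_\varepsilon(p).$$
Apply (3.2) to $(\bar x,\bar x',x,x')$. Together with (3.3), (3.4) and Lemma 3.2, this gives $|E_\varepsilon-D_\varepsilon|\le C\sigma|D_\varepsilon|$. From now on $\sigma$ is so small that
$$\tfrac12|D_\varepsilon|\le|E_\varepsilon|\le2|D_\varepsilon|.\tag{3.5}$$

Let $q\in[\frac12,1)$ be a second parameter and put $\varepsilon_+=q\varepsilon$. For $p,p_+\in M$ and $a\in V$ set
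$$R=c(x,x_+)+n_+-n+\varepsilon_+(\lambda_+-a)-\varepsilon(\lambda-a).$$
We have the identity
$$\langle\lambda_+-\lambda,\ \varepsilon_+(\lambda_+-a)-\varepsilon(\lambda-a)\rangle=\tfrac{\varepsilon+\varepsilon_+}2|\lambda_+-\lambda|^2-\tfrac{\varepsilon-\varepsilon_+}2\big(|\lambda_+-a|^2-|\lambda-a|^2\big).$$
Pair $R$ with $\lambda_+-\lambda$, and use (A3), the monotonicity of $N_B$ and Young's inequality. The result is the monotonicity formula
$$\frac{\|x_+-x\|^2}{\varepsilon}\le\frac{1-q}2\big(|\lambda_+-a|^2-|\lambda-a|^2\big)+\frac{|R|^2}{2\varepsilon^2}.\tag{3.6}$$

We call $p_+$ a *successor* of $p$ at scale $\varepsilon$ if
$$c(\bar x,\bar x_+)+Y_{\varepsilon_+}(p_+)-Y_\varepsilon(p)=0,\tag{3.7}$$
where $\bar x=\bar x_\varepsilon(p)$ and $\bar x_+=\bar x_{\varepsilon_+}(p_+)$. For such a pair put
$$\delta=\|x_+-x\|/\sqrt\varepsilon,\qquad\tau=\|\bar x_+-\bar x\|/\sqrt\varepsilon .$$
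Equation (3.7) can be rewritten as
$$c(x,x_+)+n_+-n+\varepsilon_+\lambda_+-\varepsilon\lambda=-\Gamma,\qquad|\Gamma|\le L\sigma\varepsilon(\delta+\tau).\tag{3.8}$$
Here $\Gamma=c(\bar x,\bar x_+)+c(\bar x_+,x_+)-c(x,x_+)-c(\bar x,x)$, and its bound follows from (3.2) and (3.4).

**Lemma 3.3** *Suppose that $1-q$ and $\sigma$ are smaller than a positive constant depending only on $d$ and $L$. Then, for each $\varepsilon\in(0,1]$, the successor relation is a bijection of $M$, and $\delta,\tau\le1$. For $p,p'\in M$, the vectors $E=E_\varepsilon(p,p')$ and $E_+=E_{\varepsilon_+}(p_+,p'_+)$ satisfy*
$$|E_+-E|\le L\sqrt\varepsilon\,\big(\tau\|\bar x'-\bar x\|+\tau'\|\bar x'_+-\bar x_+\|\big),\qquad\tfrac12|E|\le|E_+|\le2|E|.\tag{3.9}$$

*Proof* By (S), equation (3.7) can be solved for $p_+$ when $p$ is given, and for $p$ when $p_+$ is given.

For any solution, (3.4) gives $\tau\le\delta+2\sigma$. Hence $|\Gamma|\le\varepsilon(\delta+\sigma)/6$. By (3.6) with $a=0$,
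$$\delta^2\le\tfrac12(1-q)+\tfrac1{36}(\delta^2+\sigma^2).$$
Therefore $\delta\le\sqrt{1-q}+\sigma$ and $\tau\le\sqrt{1-q}+3\sigma$.

Now take any two solutions $(p,p_+)$ and $(p',p'_+)$. Subtracting the two equations (3.7) gives
$$E-E_+=c(\bar x,\bar x')+c(\bar x',\bar x'_+)-c(\bar x_+,\bar x'_+)-c(\bar x,\bar x_+).$$
The first inequality in (3.9) is thus a case of (3.2). By Lemma 3.2(2) and (3.5), it yields
$$|E_+-E|\le C\big(\sqrt{1-q}+3\sigma\big)\big(|E|+|E_+|\big).$$
When the coefficient is at most $1/3$, we obtain the second part of (3.9). In particular $p=p'$ if and only if $p_+=p'_+$, so the relation is a bijection. □

Fix $q$ as in Lemma 3.3, depending only on $d$ and $L$, and let $\varepsilon_k=q^k$. From here on $C$ may also depend on this $q$, but still not on $\sigma$. A *trajectory* is a sequence $(p_k)_{k\ge0}$ in which $p_{k+1}$ is the successor of $p_k$ at scale $\varepsilon_k$. We write $\bar x_k,\omega_k,\delta_k,\tau_k,\Gamma_k$ for the associated quantities. The next lemma is the key estimate.

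**Lemma 3.4** *If $\sigma$ is sufficiently small, depending only on $d$ and $L$, then every trajectory satisfies*
$$\sum_{k\ge0}(\omega_k^2+\tau_k^2)\le C .$$

*Proof* For $|v|\le5$ let $p_k^v=p_k[\sigma v]$, taken at scale $\varepsilon_k$, and put
$$\delta_k^v=\|x^v_{k+1}-x^v_k\|/\sqrt{\varepsilon_k},\qquad e_k^v=\|x_k^v-x_k\|/\sqrt{\varepsilon_k}\le5\sigma .$$
Note that $\delta_k^0=\delta_k$. For a positive integer $N$ let
$$U_N=\sup_{|v|\le5}\ \sum_{k<N}(\delta_k^v)^2 .$$
This is finite because $Z$ is bounded. We proceed in two steps.

(a) The triangle inequality gives $e_k^v\le\delta_k^v+\delta_k+\sqrt q\,e^v_{k+1}$. Taking $\ell^2$ norms over $k<N$ and using $e_N^v\le1$, we get
$$(1-\sqrt q)\Big(\sum_{k<N}(e_k^v)^2\Big)^{1/2}\le2\sqrt{U_N}+1 .$$
The mean value of $(e_k^v)^2$ over $|v|\le5$ is $\omega_k^2$. Also $\tau_k\le\delta_k+C(\omega_k+\omega_{k+1})$ by (3.4). Hence
$$\sum_{k\le N}\omega_k^2+\sum_{k<N}\tau_k^2\le C(U_N+1).\tag{3.10}$$

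(b) We apply (3.6) to the pair $(p_k^v,p_{k+1}^v)$ with $a=\sigma v$. By the definition of $p_k^v$,
$$n_k^v+\varepsilon_k(\lambda_k^v-\sigma v)=n_k+\varepsilon_k\lambda_k-c(x_k,x_k^v).$$
Together with (3.8), this shows that the vector $R$ in (3.6) equals
$$R_k^v=c(x_k,x_k^v)+c(x_k^v,x_{k+1}^v)-c(x_{k+1},x_{k+1}^v)-c(x_k,x_{k+1})-\Gamma_k .$$
By (3.2) and (3.8),
$$|R_k^v|\le5L\sigma\varepsilon_k(\delta_k+\delta_k^v)+L\sigma\varepsilon_k(\delta_k+\tau_k).$$
Sum (3.6) over $k<N$. Since $a$ does not depend on $k$, the first terms on the right telescope. Their sum is at most $2(1-q)\le1$. Taking the supremum over $v$ and using (3.10), we find
$$U_N\le1+C\sigma^2(U_N+1).$$
Choose $\sigma$ with $C\sigma^2\le1/2$. Then $U_N\le3$ for all $N$, and (3.10) finishes the proof. □

We now fix $\sigma$ as well, so that $C$ may depend on it.

*Proof of Theorem 3.1* There are four steps.

(a) *Definition of $h$.* By Lemma 3.3, (3.8) and (A1), every trajectory satisfies
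$$\|x_{k+1}-x_k\|+|n_{k+1}-n_k|\le C\sqrt{\varepsilon_k}.$$
So $(x_k,n_k)$ converges to a point of the closed set $\Sigma$, and its distance from the limit is at most $C\sqrt{\varepsilon_k}$. For $u\in V$, let $h(u)$ be this limit for the trajectory with $\lambda_0+n_0=u$.

(b) *A preliminary estimate.* Consider the trajectories of two points $u\ne u'$. In this proof we abbreviate $D_{\varepsilon_k}(p_k,p_k')$ to $D^k$ and $E_{\varepsilon_k}(p_k,p'_k)$ to $E^k$. These vectors are nonzero. Define $\gamma_k$ by
$$\sqrt{\varepsilon_k}\,\|\bar x_k'-\bar x_k\|=\gamma_k|D^k| .$$
By (3.5) and (3.9), the four numbers $|D^k|,|D^{k+1}|,|E^k|,|E^{k+1}|$ are comparable, and
$$\big|\log|E^{k+1}|-\log|E^k|\big|\le C(\gamma_k\tau_k+\gamma_{k+1}\tau_k').\tag{3.11}$$
Lemma 3.2(2) gives $\gamma_k\le C$. Hence Lemma 3.4 and the Cauchy–Schwarz inequality imply
$$\big|\log|E^j|-\log|E^k|\big|\le C\sqrt{j-k}\qquad(j\ge k).\tag{3.12}$$

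(c) *The two-sided estimate.* By (3.12), there is a first index $l$ such that $|D^l|>\sigma\varepsilon_l$. For $k<l$, Lemma 3.2(1) gives $\gamma_k\le C\omega_k$. For $k\ge l$, estimate (3.12) gives
$$\varepsilon_k/|D^k|\le Cq^{k-l}e^{C\sqrt{k-l}},$$
while the first inequality in (3.3), together with (3.4), gives
$$\gamma_k\le\big(2\varepsilon_k/|D^k|\big)^{1/2}+2\sigma\varepsilon_k/|D^k| .$$
Consequently $\sum_k\gamma_k^2\le C$. Summing (3.11) and using Lemma 3.4 again, we conclude that
$$C^{-1}|D^0|\le|D^k|\le C|D^0|\qquad\text{for all }k.$$

As $k\to\infty$, $D^k$ tends to $D(h(u),h(u'))$. On the other hand, $D^0=c(x_0,x_0')+u'-u$. We have $\|x_0'-x_0\|\le L|u'-u|$, and $\|x_0'-x_0\|\le|D^0|$ by (3.3). Therefore
$$(1+L)^{-1}|u'-u|\le|D^0|\le(1+L^2)|u'-u| .$$
This proves the inequalities in the theorem.

(d) *The map $h$ is a homeomorphism onto $\Sigma$.* For points $\zeta=(y,n)$ and $\zeta'=(y',n')$ of $\Sigma$, (3.3) with $\varepsilon=0$ and (A1) give
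$$\|y'-y\|^2\le2|D(\zeta,\zeta')|,\qquad\big|\,|D(\zeta,\zeta')|-|n'-n|\,\big|\le L\|y'-y\| .$$
By (c), $h$ and its inverse on $h(V)$ are therefore uniformly continuous. So $h$ is an embedding with closed image.

Let $p=(\lambda,n)\in M$. By Lemma 3.3, for each $k$ there is a trajectory with $p_k=p$. By (a), its limit lies within $C\sqrt{\varepsilon_k}$ of $(x(\lambda),n)$. Thus $h(V)$ is dense in $\Sigma$, and $h(V)=\Sigma$. □

## 4 Fronts and solution sets

We return to the problem of Sect. 2 and prove the main result.

**Theorem 4.1** *Assume (H). There are a homeomorphism $\Psi:\mathcal P\to\mathbb R^{m-1}$ and a constant $\kappa\ge1$ such that*
$$\kappa^{-1}|\mathcal W(\zeta,\zeta')|\le|\Psi(\zeta')-\Psi(\zeta)|\le\kappa|\mathcal W(\zeta,\zeta')|\qquad(\zeta,\zeta'\in\mathcal P).$$

*Proof* Let $V=\{v\in\mathbb R^m:\sum_iv_i=0\}$ and let $\Pi$ be the orthogonal projection on $V$. Identify $\Delta$ with its translate $B=\Pi\Delta$, which lies in the unit ball of $V$. By Lemma 2.1, $S$ is compact, and hence so is its closed convex hull $Z\subseteq K$. All $F_i$ and $g_i$ are Lipschitz on $Z$.

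Put $c=-\alpha^{-1}\Pi W$. Condition (A1) is clear for large $L$. So is (A2), because
$$\begin{aligned}&W_i(y,z)-W_i(y',z)-W_i(y,z')+W_i(y',z')\\&\qquad=\tfrac12\langle F_i(y)-F_i(y'),z-z'\rangle-\tfrac12\langle F_i(z)-F_i(z'),y-y'\rangle .\end{aligned}$$
Adding (2.2) for $\lambda$ and for $\mu$ gives
$$(\lambda-\mu)\cdot W(x(\lambda),x(\mu))\ge\alpha\|x(\mu)-x(\lambda)\|^2,$$
which is (A3).

The map $\nu\mapsto n=-\alpha^{-1}\Pi\nu$ is a homeomorphism from the boundary of $\mathbb R^m_+$ onto $V$. The vector $n$ is normal to the simplex at $\lambda$ exactly when $n_i$ is maximal for every $i$ in the support of $\lambda$. This means that $\lambda\in\Delta_{I(\nu)}$. By Lemma 2.1, the map $(y,\nu)\mapsto(y,n)$ is therefore a homeomorphism of $\mathcal P$ onto $\Sigma$. Under this identification, $D=-\alpha^{-1}\Pi\mathcal W$.

It remains to compare $\Pi\mathcal W$ with $\mathcal W$. Let $\zeta=(x(\lambda),\nu)$ and $\zeta'=(x(\mu),\nu')$, where $\lambda\cdot\nu=\mu\cdot\nu'=0$, and put $w=\mathcal W(\zeta,\zeta')$. By (2.2), $\lambda\cdot w\ge0\ge\mu\cdot w$. Hence $\min_iw_i\le0\le\max_iw_i$, and
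$$|\Pi w|\le|w|\le\sqrt m\,\big(\max_iw_i-\min_iw_i\big)\le\sqrt{2m}\,|\Pi w| .$$
We may now take $\Psi=h^{-1}$, with $h$ from Theorem 3.1. □

**Corollary 4.1** *Assume (H). There are $\psi:S\to\mathbb R^{m-1}$ and $\kappa\ge1$ such that*
$$\kappa^{-1}|W(y,z)|\le|\psi(z)-\psi(y)|\le\kappa|W(y,z)|\qquad(y,z\in S).$$
*In particular, $\psi$ is an injective Lipschitz map whose inverse is Hölder continuous with exponent $1/2$.*

*Proof* Take $\psi(y)=\Psi(y,0)$. On $S$ we have $\frac\alpha2\|z-y\|^2\le|W(y,z)|\le\mathrm{const}\cdot\|z-y\|$, by (2.2) and (A1). □

Let $S_I^\circ$ be the set of points of $S_I$ that belong to no $S_J$ with $\emptyset\ne J\subsetneq I$. These are the solutions for which every criterion in $I$ is needed. Clearly $S=\bigcup_IS_I^\circ$, although the union need not be disjoint.

**Corollary 4.2** *Assume (H).*

(1) *Each $S_I^\circ$ is homeomorphic to an open, possibly empty, subset of $\mathbb R^{|I|-1}$.*

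(2) *Let $k=\max\{|I|-1:S_I^\circ\ne\emptyset\}$. Then the topological and Hausdorff dimensions of $S$ both equal $k$, and the $k$-dimensional Hausdorff measure of $S$ is positive and finite.*

*Proof* (1) If $|I|=1$, then $S_I^\circ$ is a point. Otherwise let $\mathcal P_I$ be the front of the problem with the criteria in $I$. Each $S_J$ is compact. So the pairs $(y,\nu)\in\mathcal P_I$ for which $y$ lies in no $S_J$ with $J\subsetneq I$ form an open subset of $\mathcal P_I$. This subset is $S_I^\circ\times\{0\}$, and Theorem 4.1 applies to $\mathcal P_I$.

(2) The set $S$ is the union of the sets $x(\Delta_I)$ with $|I|\le k+1$, and $x$ is Lipschitz. Hence $S$ has finite $k$-dimensional measure. By (1) and Corollary 4.1, some subset of $S$ is mapped onto a nonempty open subset of $\mathbb R^k$ by a Lipschitz homeomorphism. Thus the measure is positive and the topological dimension is at least $k$. Finally, topological dimension never exceeds Hausdorff dimension. □

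**Remark 4.1** Let all $g_i=0$. Consider a kernel $\eta(z,y)=A(y)(z-y)$ with $A(y)$ bounded and linear. Every kernel on $X\times X$ that vanishes on the diagonal and is continuous and affine in its first argument has this form; compare [16, Lemma 5.1]. The variational-like inequality for the $F_i$ is then problem (2.1) for the mappings $A(y)^*F_i(y)$.

Similarly, a moving cone $\{w:Q(y)w\in\mathbb R^m_+\}$, with $Q(y)$ invertible, replaces $F_i(y)$ by $\sum_jQ_{ij}(y)F_j(y)$. Both operations generally destroy the gradient structure. Our results apply whenever the new mappings satisfy (H).

Locally, strong monotonicity can be relaxed to strong pseudomonotonicity.

**Theorem 4.2** *Let all $g_i=0$. Suppose that each $F_i$ is locally Lipschitz on an open set $\Omega\supseteq K$ and has no zero in $K$. Suppose also that, for some $\beta>0$ and all $i\in[m]$ and $y,z\in\Omega$,*
$$\langle F_i(y),z-y\rangle\ge0\ \Longrightarrow\ \langle F_i(z),z-y\rangle\ge\beta\|z-y\|^2 .$$
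*Then $\mathcal P$ is locally homeomorphic to $\mathbb R^{m-1}$, and each $S_I^\circ$ is locally homeomorphic to $\mathbb R^{|I|-1}$. These sets may be empty.*

*Proof* Fix $y_0\in K$ and $F=F_i$, and let $L_0$ be a Lipschitz constant of $F$ near $y_0$. For $y,z$ near $y_0$ write
$$v=z-y=v_0+t\,F(y)/\|F(y)\|,\qquad v_0\perp F(y).$$
By hypothesis, $\langle F(y+v_0)-F(y),v_0\rangle\ge\beta\|v_0\|^2$. Hence, with $A=\beta+2L_0^2/\beta$,
$$\langle F(z)-F(y),v\rangle\ge\beta(\|v\|^2-t^2)-2L_0|t|\,\|v\|\ge\tfrac\beta2\|v\|^2-At^2 .$$

Put $e=F(y_0)/\|F(y_0)\|$ and $w(y)=1+A\langle e,y-y_0\rangle/\|F(y_0)\|$. Then
$$\langle w(z)F(z)-w(y)F(y),v\rangle=w(y)\langle F(z)-F(y),v\rangle+A\langle e,v\rangle\frac{\langle F(z),v\rangle}{\|F(y_0)\|}.$$
As $y,z\to y_0$, the last term equals $At^2+o(\|v\|^2)$, and $w(y)\to1$. The right side is therefore at least $(\beta/2-o(1))\|v\|^2$.

Thus suitable positive multiples of the $F_i$ satisfy (H) on the intersection of $K$ with a small closed ball about $y_0$. Positive factors do not change (2.1). By the convexity of $K$, the restriction to the ball changes no $S_I$ inside the open ball. The assertions now follow from Theorem 4.1 and Corollary 4.2. □

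## 5 Vector optimization problems

We now answer the second part of the question raised in the Introduction.

**Definition 5.1** Let $f:K\to\mathbb R^m$ and $y\in K$.

(1) The point $y$ is a *strict efficient solution* if for every $z\in K\setminus\{y\}$ there is $i$ with $f_i(z)>f_i(y)$.

(2) The point $y$ is a *local weak efficient solution* if, for every $z\in K$ near $y$, there is $i$ with $f_i(z)\ge f_i(y)$.

Efficient and weak efficient solutions lie between these two notions.

**Theorem 5.1** *Assume (H). There is a Lipschitz function $f:X\to\mathbb R^m$ with the following properties.*

(1) *Every point of $S$ is a strict efficient solution on $K$.*

(2) *For every $y\in K\setminus S$ there is $\eta(y)\neq0$ such that $y+\eta(y)\in S$ and*
$$f_i(y+t\eta(y))\le f_i(y)-t\|\eta(y)\|\qquad(i\in[m],\ 0\le t\le1).$$

(3) *For $y,z\in S$, the numbers $|f(z)-f(y)|$ and $|W(y,z)|$ are comparable, uniformly in $y$ and $z$.*

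*Consequently $S$ is at once the set of strict efficient, efficient, weak efficient and local weak efficient solutions of $f$ on $K$.*

*Proof* Regard the map $\psi$ of Corollary 4.1 as taking values in $V=\{v\in\mathbb R^m:\sum_iv_i=0\}$. Extend its coordinates to Lipschitz functions on $X$ and project on $V$. This gives an extension $\tilde\psi:X\to V$ with some Lipschitz constant $\ell$. Put
$$f_i=\tilde\psi_i+(\ell+1)\operatorname{dist}(\cdot,S).$$
Property (3) is Corollary 4.1.

Let $y\in S$ and $z\ne y$. If $z\notin S$, then $\sum_if_i(z)>0=\sum_if_i(y)$. If $z\in S$, then $f(z)-f(y)$ is a nonzero vector whose coordinates sum to zero. In both cases some coordinate of $f(z)-f(y)$ is positive, which proves (1).

For (2), let $y+\eta(y)$ be a nearest point to $y$ in the compact set $S$. Along the segment, the distance to $S$ decreases by at least $t\|\eta(y)\|$, while $\tilde\psi_i$ increases by at most $\ell t\|\eta(y)\|$. □

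For unconstrained single-valued problems we can also control the Clarke subdifferential $\partial f=\partial f_1\times\dots\times\partial f_m$ used in [16].

**Theorem 5.2** *Assume (H), with $K=X$ and all $g_i=0$. There are a locally Lipschitz function $f:X\to\mathbb R^m$, satisfying (1) and (3) of Theorem 5.1, and a continuous map $\eta:X\to X$ such that*
$$\langle\partial f(y),\eta(y)\rangle\subseteq-\operatorname{int}\mathbb R^m_+\qquad(y\notin S).\tag{5.1}$$
*Problem (2.1) with all $m$ criteria has the same solution set for $\partial f$ as for $(F_1,\dots,F_m)$.*

*Proof* Let $\xi(y)$ be the element of least norm in $\operatorname{conv}\{F_1(y),\dots,F_m(y)\}$, and put $\rho=\|\xi\|$. Then $\xi$ is continuous and $\rho$ is locally Lipschitz. By Lemma 2.1, $S=\rho^{-1}(0)$. With $\tilde\psi$ and $\ell$ as above, put
$$f_i=\tilde\psi_i+\alpha^{-1}(\ell+1)\rho,\qquad\eta=-\xi .$$
Properties (1) and (3) follow as before.

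Fix $y$, and let $L_0$ be a common Lipschitz constant of the $F_i$ near $y$. For $y'$ near $y$, write $\xi'=\xi(y')=F_\lambda(y')$, where $F_\lambda=\sum_i\lambda_iF_i$ and $\lambda\in\Delta$. For small $t>0$, strong monotonicity gives
$$\rho(y'-t\xi')^2\le\|F_\lambda(y'-t\xi')\|^2\le(1-2\alpha t+L_0^2t^2)\,\rho(y')^2 .$$
Also $\rho(y'-t\xi(y))\le\rho(y'-t\xi')+L_0t\|\xi'-\xi(y)\|$. Letting $y'\to y$ and $t\downarrow0$, we see that the Clarke derivative satisfies $\rho^\circ(y;\eta(y))\le-\alpha\rho(y)$. Hence $f_i^\circ(y;\eta(y))\le-\rho(y)$, which proves (5.1).

Thus no point outside $S$ solves (2.1) for $\partial f$. If $y\in S$, then $y$ is efficient, so for each $z$ some $f_i^\circ(y;z-y)$ is nonnegative. Therefore $y$ solves (2.1) for $\partial f$. □

**Remark 5.1** In Theorem 5.2, the conditions $f(z)\le f(y)$ and $z\ne y$ force $y\notin S$, and hence imply the inclusion in (5.1). So $f$ is pseudoinvex in a vector sense; compare [1]. We do not claim the componentwise pseudoinvexity used in [16]. In the constrained or set-valued case, we have proved the descent property (2) of Theorem 5.1, but not its Clarke form (5.1).

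The number of objectives cannot be reduced in general.

**Example 5.1** Let $K=X=\mathbb R^m$, $g_i=0$ and $F_i(y)=y-e_i$, where $e_i$ are the unit coordinate vectors. Then $S=\Delta$. Suppose that all points of $S$ are strict efficient solutions for a continuous $f:K\to\mathbb R^k$. Then the continuous map $(f_1-f_k,\dots,f_{k-1}-f_k)$ is injective on $\Delta$. By invariance of domain, $k\ge m$.

The last example shows that, in general, one function cannot serve all subproblems simultaneously. In particular, Theorem 4.1 cannot be reduced to the situation of Remark 2.1.

**Example 5.2** Let $K=X=\mathbb R^2$, $m=4$ and $g_i=0$. Denote by $R_\theta$ the rotation through $\theta$. Put $a_j=R_{2\pi j/3}(1,0)$, so that $a_4=a_1$, and define
$$F_j(y)=R_{-5\pi/12}(y-a_{j+1})\quad(j=1,2,3),\qquad F_4(y)=R_{5\pi/12}\,y .$$
Condition (H) holds with $\alpha=\cos(5\pi/12)$. We have $F_j(a_{j+1})=0$ and $F_j(a_j)=-\sqrt3\,F_4(a_j)$. Hence $a_{j+1}\in S_{\{j\}}$ and $a_j\in S_{\{j,4\}}$.

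Suppose that there were functions $f_1,\dots,f_4$ such that, for every $I$, each point of $S_I$ is a strict efficient solution for $(f_i)_{i\in I}$. The first inclusion gives $f_j(a_{j+1})<f_j(a_j)$. The second then gives $f_4(a_j)<f_4(a_{j+1})$. Thus
$$f_4(a_1)<f_4(a_2)<f_4(a_3)<f_4(a_1),$$
which is impossible. Nevertheless, by Theorem 4.1 the front of this problem is homeomorphic to $\mathbb R^3$.

## 6 Conclusion

Rezaie and Zafarani [16] passed from nonsmooth vector optimization problems to vector variational-like inequalities. We have gone in the opposite direction, for criteria that are sums of locally Lipschitz strongly monotone mappings and subdifferentials of continuous convex functions. Such an inequality need not have a potential, yet it has a Pareto front homeomorphic to $\mathbb R^{m-1}$, with a two-sided Lipschitz estimate. Its solution set is a finite union of topological manifolds. This set is also the efficient set of a Lipschitz problem with the same number of objectives and no other local weak solutions.
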